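\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Geographical Load Balancing under Arbitrary Weather:\\ a Mean Field Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federation of datacenters saves energy by sending jobs where renewable power is available. We ask how much it can save with no model and no forecast of the weather. Renewable production is any bounded trace, fixed independently of the jobs and observed without delay. Jobs arrive as a Poisson process at a load below one and cannot migrate. Their sizes are not known in advance, and follow a known law with a density and a finite mean. Let $g$ be the expected saving per datacenter of the best placement in hindsight, which knows the weather and the jobs. We prove that, in the limit of many datacenters and a long horizon, the largest expected saving that an online dispatcher can guarantee is $(1+o(1))\,g^2/4$ as $g\to0$. The constant depends neither on the load nor on the size law. For exponential sizes we also prove, for any fixed number of datacenters from two on, that one dispatcher has a nonnegative expected saving on every trace and attains the optimal order $g^2$ in the long run.
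\end{abstract}

\section{Introduction}

Neglia, Sereno and Bianchi~\cite{nsb} studied a federation of $N$ micro-datacenters, each with its own renewable source, in which a job stays where it is started. For independent two-state Markov sources they computed the mean field saving of a dispatcher that prefers sunny sites. They identified two threats to this saving. Production may change faster than jobs complete, and production at different sites may be correlated. They examined the second threat in an example with slow common weather.

Real production is correlated and non-stationary, and it varies on many time scales. A dispatcher that misjudges it can do worse than no load balancing at all. It is therefore natural to ask how much of the benefit of a federation remains when nothing is assumed about the weather. One might expect that none does, since the weather can turn against every decision soon after it is taken.

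The following heuristic suggests otherwise. Let jobs arrive at rate $\lambda$ per site. Give each site a counter that integrates the excess of its production over the average of the federation, and clip the counter to $[0,\delta]$. A counter moves at speed at most one. By modulating the arrivals, the dispatcher can thus hope to raise the occupancy of each site by $\lambda$ times its counter. A rise and fall of the counter earns nothing and costs nothing, while any excess production that overflows a full counter is collected with weight $\lambda\delta$. Now suppose that some placement of the jobs saves $g$. During each of its jobs the counter absorbs at most $\delta$, so the overflow rate is at least $g-\lambda\delta$. The dispatcher earns $\lambda\delta(g-\lambda\delta)$, which equals $g^2/4$ for the best $\delta$.

This argument ignores that jobs leave, that busy sites cannot take new jobs, and that $g$ is unknown. We show that its conclusion is nevertheless right for large federations, long horizons and small $g$, at every load below one and for every size law with a density and a finite mean. We also show that in this regime no online dispatcher can guarantee more. The hard instances are independent finite-state Markov sources whose law is known. In the worst case, then, independence and an exact weather model do not improve the guarantee to leading order.

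Section~2 reviews earlier work and Section~3 states the model and the results. Section~4 builds a fluid plan for every trace and a dispatcher that follows it. Section~5 proves that the constant $1/4$ is optimal. Section~6 treats finite federations and returns to the sources of~\cite{nsb}.

\section{Related Work}

The closest work is~\cite{nsb}, from which we take the queueing model and the comparison with unfederated datacenters. Earlier studies of geographical load balancing optimize routing with prices that are known, or predicted over a window~\cite{liu,lin}. Without reliable predictions, guarantees are usually competitive ratios on the total cost. Adnan, Sugihara and Gupta~\cite{adnan} rule out a constant ratio in a model with deferrable work. Lechowicz et al.~\cite{lech} obtain nearly optimal ratios, which depend on bounds on the prices, for one workload that can be paused and moved at a cost. Ramp constraints are studied in~\cite{badiei}. A ratio on the total cost does not say whether a policy beats the absence of load balancing, and shifting load on misleading predictions can increase emissions~\cite{li}. We know of no earlier guarantee on the saving that holds for all traces and for jobs that cannot migrate.

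In online learning, Even-Dar et al.~\cite{evendar} and Kapralov and Panigrahy~\cite{kp} combine small regret with almost no loss against a baseline. Our benchmark changes its decisions at a constant rate, so sublinear regret is impossible. A positive guarantee survives because time is continuous and the current production is visible.

Several ingredients are known. The clipped counter is the two-sided regulator~\cite{harrison}, a continuous form of projected gradient ascent~\cite{zink}. Inequality~\eqref{e:counter} below is a relative of Doob's upcrossing inequality and of \L ochowski's results on truncated variation~\cite{loch}. We mix counters by exponential weights~\cite{cbl}. Dividing a target rate by a probability of availability is a device from online rounding~\cite{alaei}, and Hong et al.~\cite{hong} steer a real system by independent virtual copies. What we add is the square law itself, the correction for a general size law, a placement rule that stays accurate over unbounded horizons, and the extremal sources.

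\section{Problem}

There are $N\ge2$ sites with one server each, all idle at time $0$. Jobs arrive as a Poisson process of rate $N\lambda$. Their sizes are i.i.d.\ with distribution $F$. Throughout, $F$ has a density $f$ and a finite mean $1/\mu$, and $0<\rho=\lambda/\mu<1$. We write $\bar F=1-F$.

An arriving job starts at once at an idle site, if there is one. Otherwise it joins a central first-come-first-served queue. It runs to completion where it starts. The only decision is which idle site to use, so every policy has the starting and completion times of the same $M/G/N$ queue.

A \emph{trace} is a measurable map $r:[0,\infty)\to[0,1]^N$. The number $r_i(t)$ is the fraction of the power of a busy server that site $i$ can draw from renewables. The trace does not depend on the jobs or on the dispatcher's random choices. An \emph{online dispatcher} knows $N$, $\lambda$ and $F$. At time $t$ it sees $r$ on $[0,t]$ and the past arrivals and completions. It learns the size of a job only when the job ends.

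For vectors in $\mathbb R^N$ put $\ip uv=\frac1N\sum_iu_iv_i$ and $\bar u=\frac1N\sum_iu_i$. Let $y_i=r_i-\bar r$, and let $q_i(t)\in\{0,1\}$ indicate that site $i$ is busy. The \emph{saving} over a horizon $T\ge1$ is
\[
A(q)=\frac1T\int_0^T\ip{q(t)}{y(t)}\,dt .
\]
Dispatching to a uniformly random idle site gives $\E A(q)=0$. So does running the sites as separate $M/G/1$ queues. Apart from the initial transient, $\E A(q)$ is the cost reduction $c_{nf}-c_f$ of~\cite{nsb}.

For a fixed trace, let $G(r)=\E A(q)$ be the saving of a given dispatcher. Let $G^*(r)=\E\max_qA(q)\ge0$, where the maximum is over all placements of the realized jobs that obey the rules above. This benchmark knows the whole trace, the arrivals and the sizes. The best possible guarantee is
\[
\Gamma_{N,T}(g)=\sup_{\text{online dispatchers}}\ \inf\{G(r):G^*(r)\ge g\}.
\]
The notation $N,T\to\infty$ means $\min\{N,T\}\to\infty$, at any relative speed.

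\begin{theorem}\label{t:main}
Fix $\lambda$, $F$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There are constants $g_0,C>0$, a sequence $e_N\to0$ and, for each $N$, an online dispatcher such that, for every trace and every $T\ge1$,
\[
G\ \ge\ \frac{1-\varepsilon}{4}\,G^*\min\{G^*,g_0\}-\frac{C\ln(2+T)}{T}-e_N .
\]
\item[(b)] For all sufficiently small $g>0$, $\ \limsup_{N,T\to\infty}\Gamma_{N,T}(g)\le(1+\varepsilon)g^2/4$.
\end{enumerate}
Consequently
\[
\lim_{g\to0}\ \liminf_{N,T\to\infty}\frac{\Gamma_{N,T}(g)}{g^2}
=\lim_{g\to0}\ \limsup_{N,T\to\infty}\frac{\Gamma_{N,T}(g)}{g^2}=\frac14 .
\]
\end{theorem}

Since $G^*\le1$, part (a) gives a guarantee of order $(G^*)^2$ over the whole range of $G^*$. With exponential sizes, as in~\cite{nsb}, the error $e_N$ can be removed at the price of a constant that depends on $N$.

\begin{theorem}\label{t:finite}
Let $F$ be exponential and fix $N\ge2$. There are $c_N,C_N>0$ and an online dispatcher such that, for every trace and every $T\ge1$,
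\[
G\ \ge\ \max\Big\{0,\ c_N(G^*)^2-\frac{C_N\ln(2+T)}T\Big\}.
\]
Moreover $\limsup_{T\to\infty}\Gamma_{N,T}(g)\le C_Ng^2$ for all sufficiently small $g>0$.
\end{theorem}

\section{Fluid Model}

If site $i$ starts jobs at mean rate $a_i(t)$, it is busy with probability $b_i=\bar F*a_i$, where $*$ is convolution on $[0,\infty)$. We look for rates of the form
\begin{equation}\label{e:fluid}
a_i=\lambda(1+\xi_i-\bar\xi),\qquad |\xi_i-\xi_j|\le1 .
\end{equation}
They lie in $[0,2\lambda]$ and add up to $N\lambda$. Because $\sum_iy_i=0$, we have $\ip by=\lambda\ip{\bar F*\xi}y$. We first choose $\xi$, and then show that a real dispatcher can follow it.

\subsection{A plan for every trace}

We need to invert convolution with $\bar F$. We use the Paley--Wiener theorem~\cite[Ch.~2, Thm.~4.1]{gls}: if $\psi\in L^1(0,\infty)$ and its Laplace transform satisfies $1+\hat\psi(z)\ne0$ for $\operatorname{Re}z\ge0$, then there is $\ell\in L^1(0,\infty)$ with
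\begin{equation}\label{e:res}
\psi+\ell+\psi*\ell=0 .
\end{equation}
Take $\psi=\bar F-f$. Then $1+\hat\psi(z)=(1+z)(1-\hat f(z))/z$, with value $1/\mu$ at $z=0$. As $f$ is a density, $|\hat f(z)|<1$ at all other points of the half-plane, and the theorem applies. For every $\theta>0$ we can split
\begin{equation}\label{e:split}
\ell=\ell_1+\ell_2,\qquad \|\ell_1\|_1\le\theta,\qquad C_\theta:=\|\ell_2'\|_1<\infty,
\end{equation}
with $\ell_2$ smooth and compactly supported in $(0,\infty)$.

Call $q$ a \emph{schedule} if each $q_i$ is the indicator of finitely many disjoint intervals of $[0,T]$. Let $J(q)$ be the total number of these intervals divided by $NT$.

\begin{proposition}\label{p:plan}
Let $\varepsilon\in(0,1)$, and let $\delta_0>0$ be sufficiently small in terms of $F$ and $\varepsilon$. There is $C=C(\varepsilon,\delta_0)$ such that, for every $N$ and every trace, one can compute $\xi(t)$ from the trace on $[0,t]$ with the following properties. We have $|\xi_i-\xi_j|\le1$ almost everywhere. The functions $H_i=\bar F*\xi_i$ take values in $[0,\delta_0]$. For all $T\ge1$, all $\delta\in[0,\delta_0]$ and all schedules $q$,
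\begin{equation}\label{e:plan}
\frac1T\int_0^T\ip Hy\,dt\ \ge\ \max\Big\{0,\ (1-\varepsilon)\,\delta\big(A(q)-\delta J(q)\big)-\frac{C\ln(2+T)}T\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{One counter.} The two-sided regulator of width $\delta$~\cite[Ch.~2]{harrison} is the function
\[
h_i(t)=\int_0^ty_i(s)\,ds+L_i(t)-U_i(t)\in[0,\delta].
\]
Here $L_i$ and $U_i$ are continuous and nondecreasing, start from $0$, and increase only when $h_i=0$ and $h_i=\delta$ respectively. The function $h_i$ is Lipschitz, with $h_i'=y_i\mathbf 1\{0<h_i<\delta\}$ almost everywhere. Multiplying $dh_i$ by $h_i$ and integrating gives
\[
\int_0^Th_iy_i\,dt=\tfrac12h_i(T)^2+\delta U_i(T).
\]
On any interval $[s,t]$ we have $\int_s^ty_i\le\delta+U_i(t)-U_i(s)$. Summing over the intervals of $q$ and over the sites,
\begin{equation}\label{e:counter}
\frac1T\int_0^T\ip hy\,dt\ge\delta\max\{0,\ A(q)-\delta J(q)\}.
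\end{equation}

\emph{All widths together.} Put $\gamma=\sqrt{1-\varepsilon}$. For $k\ge0$ let $h^k$ be the vector of counters of width $\delta_k=\gamma^k\delta_0$. Define
\[
Y_k(t)=\int_0^t\ip{h^k}y\,ds,\qquad
\omega_k=\frac{2^{-k-1}e^{Y_k}}{\sum_j2^{-j-1}e^{Y_j}},\qquad
H_i=\gamma\sum_k\omega_kh_i^k .
\]
Then $0\le H_i\le\delta_0$. Since every $Y_k(T)$ is nonnegative, for each $k$
\[
\int_0^T\ip Hy\,dt=\gamma\ln\sum_j2^{-j-1}e^{Y_j(T)}\ \ge\ \gamma\max\{0,\ Y_k(T)-(k+1)\ln2\}.
\]
Take $C\ge1$. If $\delta\le1/T$ or $A(q)\le\delta J(q)$, nonnegativity already gives~\eqref{e:plan}. Otherwise choose $k$ with $\gamma\delta\le\delta_k\le\delta$. Then $k=O(\ln(2+T))$, and~\eqref{e:counter} gives~\eqref{e:plan}.

\emph{The rates.} Define
\[
\xi_i=(H_i+H_i')+\ell*(H_i+H_i').
\]
The formulas above express $H_i'(t)$ through the trace on $[0,t]$, so $\xi$ is causal. As $H_i(0)=0$, we have $\bar F*H_i'=H_i-f*H_i$. Hence $\bar F*(H_i+H_i')=H_i+\psi*H_i$, and~\eqref{e:res} gives $\bar F*\xi_i=H_i$.

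Let $u_i=\gamma\sum_k\omega_k(h_i^k)'$. All the $u_i$ lie in $[-\gamma\bar r,\gamma(1-\bar r)]$, an interval of length $\gamma$. From $|Y_k'|\le\delta_0$ we get $\sum_k|\omega_k'|\le2\delta_0$, and so $|H_i'-u_i|\le2\delta_0^2$. Using~\eqref{e:split} and $\ell_2*H_i'=\ell_2'*H_i$,
\[
|\xi_i-u_i|\le2\delta_0^2+(1+\|\ell\|_1)\delta_0+\theta(1+2\delta_0^2)+C_\theta\delta_0 .
\]
Take $\theta=(1-\gamma)/4$. For small $\delta_0$ the right side is at most $(1-\gamma)/2$, and then $|\xi_i-\xi_j|\le1$.
\end{proof}

\subsection{Keeping misplaced jobs under control}

A job that cannot go where the plan wants it occupies another site. There it may displace further jobs. Over a long horizon such errors could take over the system. The next lemma shows that they do not, provided that misplaced jobs are packed together.

The \emph{nominal interval} of a job of size $S$ that arrives at time $t$ is $[t,t+S)$. A \emph{home assignment} gives a home site to some of the jobs, so that jobs with the same home have disjoint nominal intervals. It may be random and may depend on the future. Let $v_i(t)$ indicate that $t$ lies in the nominal interval of a job with home $i$.

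The \emph{packing rule} ranks the sites by a uniformly random permutation, independent of the jobs and of the homes. A job that finds its home idle on arrival starts there. Every other job is a \emph{stray}, and it starts at the idle site of highest rank when its turn comes.

In this subsection $N\to\infty$, the horizon $T=T_N\ge1$ is arbitrary, and only jobs that arrive in $[0,T]$ are counted. A random set of jobs is \emph{negligible} if its expected cardinality is $o(NT)$.

\begin{lemma}\label{l:pack}
The jobs that wait are negligible. If the homeless jobs are negligible, then under the packing rule
\[
\E\sum_i\int_0^T|q_i-v_i|\,dt=o(NT).
\]
\end{lemma}

\begin{proof}
\emph{Waiting.} Let $B(t)$ be the number of busy sites and $W(t)$ the number of waiting jobs, with $W=0$ before time $0$. Let $t_n$ and $\sigma_n$ be the arrival and starting times of job $n$. Put
\[
\hat B(t)=\sum_{\sigma_n\le t}\bar F(t-\sigma_n),\qquad M(t)=\sum_{t_n\le t}\bar F(t-t_n).
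\]
Given the arrivals, $\sigma_n$ depends only on the earlier sizes. Thus $B(t)-\hat B(t)$ is a sum of martingale differences, with variance at most $\E\hat B(t)=\E B(t)\le N$. The mean and the variance of $M(t)$ are at most $N\rho$. Counting the starts in $(t-u,t]$ and integrating against $dF(u)$ gives
\[
\hat B=M+\Delta,\qquad \Delta=f*W-W .
\]
Now $\int_0^T\Delta\le0$. Also $\Delta(t)\ge0$ whenever $B(t)<N$, because then $W(t)=0$. Therefore $\int_0^T\Delta\,\mathbf 1\{B=N\}\le0$. When $B=N$ we have $N(1-\rho)\le\Delta+|B-\hat B|+|M-\E M|$. It follows that
\[
\int_0^T\Prob(B(t)=N)\,dt\le\frac{2T}{(1-\rho)\sqrt N}.
\]
The expected number of jobs that wait is $N\lambda$ times this integral, which proves the first claim.

\emph{Four facts.} Let $\mathcal A$ be a negligible set, and fix $\zeta>0$ and $x\in[0,1)$.
\begin{enumerate}
\item[(i)] The expected total size of $\mathcal A$ is $o(NT)$. Indeed, for every $s$ it is at most $s\,\E|\mathcal A|+N\lambda T\,\E(S-s)^+$.
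\item[(ii)] The jobs that find their home occupied by a job of $\mathcal A$ are negligible. Those of size below $s$ have expected number at most $N\lambda TF(s)$. A job of size $S$ in $\mathcal A$ blocks at most $1+S/s$ of the others, since their nominal intervals are disjoint. Apply (i) and let $s\to0$.
\item[(iii)] The jobs that find more than $\zeta N$ jobs of $\mathcal A$ in service are negligible. Cut time into unit slots, and call a slot crowded if more than $\zeta N$ jobs of $\mathcal A$ are served during it. A job of size $S$ meets at most $S+2$ slots. By (i), the expected number of crowded slots is $o(T)$. The arrivals in excess of $2N\lambda$ per slot, summed over all slots, have expectation $o(NT)$. So the arrivals in crowded slots are negligible.
\item[(iv)] The jobs that find $\sum_{\operatorname{rank}(i)>xN}v_i>(\rho(1-x)+\zeta)N$ are negligible. An arrival finds a Poisson number of nominal intervals in progress, with mean at most $N\rho$, and this number bounds $\sum_iv_i$. Given $v$, the sum over ranks above $xN$ is hypergeometric. Chebyshev's inequality, applied twice, gives the claim.
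\end{enumerate}

\emph{Induction over the ranks.} Let $\mathcal A_x$ be the set of strays placed at ranks at most $xN$. The set $\mathcal A_0$ is empty. Suppose that $\mathcal A_x$ is negligible. Let $\mathcal B_x$ consist of the homeless jobs, the jobs that wait, and the jobs that find their home occupied by a job of $\mathcal A_x$. It is negligible by (ii). Only a stray can occupy the home of an arriving job. Hence every stray outside $\mathcal B_x$ has a home of rank above $xN$.

Define $x'$ by $1-x'=(1+\rho)(1-x)/2$. A job that does not wait can join $\mathcal A_{x'}$ only if it finds all sites of rank above $x'N$ busy. Each job served at these sites either belongs to $\mathcal B_x$, or has a home of rank above $xN$ and is within its nominal interval. Apply (iii) and (iv) with $\zeta=(1-\rho)(1-x)/5$. Outside a negligible set of arrivals, the number of such jobs is at most
\[
(\rho(1-x)+2\zeta)N<(1-x')N,
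\]
which is too few to fill these sites. So $\mathcal A_{x'}$ is negligible.

Iterating, $\mathcal A_x$ and $\mathcal B_x$ are negligible for every $x<1$. The expected number of jobs whose home has rank above $xN$ is at most $(1-x+1/N)N\lambda T$. Letting $x\to1$ shows that the strays are negligible. The sum in the statement is at most twice their total size, and (i) concludes the proof.
\end{proof}

\subsection{The dispatcher}

\begin{proposition}\label{p:impl}
There is a sequence $e_N\to0$, depending only on $\lambda$ and $F$, with the following property. Let $a$ be as in~\eqref{e:fluid}, and suppose that $b_i=\bar F*a_i\le(1+\rho)/2$. Then some dispatcher, which at time $t$ uses $\xi$ only on $[0,t]$ and learns sizes only at completions, satisfies
\[
\Big|G-\frac\lambda T\int_0^T\ip{\bar F*\xi}y\,dt\Big|\le e_N
\]
for every trace and every $T\ge1$.
\end{proposition}

\begin{proof}
Put $w_i=a_i/(1-b_i)\le4\lambda/(1-\rho)$. The dispatcher keeps a flag $z_i\in\{0,1\}$ for each site, initially $0$. Let $\Lambda=\sum_iw_i(1-z_i)$.

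An arriving job selects site $i$ with probability $w_i(1-z_i)/\max\{\Lambda,N\lambda\}$. With the remaining probability it is homeless. If it selects $i$ and does not wait, it gets home $i$, and $z_i$ is set to $1$ until the job ends, wherever it runs. If it selects $i$ and must wait, it is homeless and a \emph{phantom} is created at $i$. A phantom sets $z_i$ to $1$ for a simulated time with law $F$ and uses no server. Further phantoms are created at $i$ at rate $w_i(1-z_i)(1-N\lambda/\Lambda)$ whenever $\Lambda>N\lambda$. Real jobs are placed by the packing rule.

In all cases, flag $i$ is raised at rate $w_i(t)(1-z_i(t-))$, for a fresh duration with law $F$. The flags are therefore independent single-server loss systems, and
\[
\E z_i=\bar F*\big(w_i(1-\E z_i)\big).
\]
The function $b_i$ solves the same linear equation, so $\E z_i=b_i$ by Gronwall's lemma. Hence $\E\Lambda=N\lambda$ and, by independence, $\E|\Lambda-N\lambda|=O(\sqrt N)$.

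Apart from those due to waiting, homeless jobs and phantoms appear at total rate $|\Lambda-N\lambda|$. By the first claim of Lemma~\ref{l:pack}, their expected number is $o(NT)$. So is the expected total duration of the phantoms. The second claim now gives $\E\sum_i\int_0^T|q_i-z_i|=o(NT)$. This holds along every sequence of plans and horizons, and hence uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Use Proposition~\ref{p:plan} with $\delta_0\le(1-\rho)/(2\lambda)$. Then $b_i\le\rho+\lambda\delta_0\le(1+\rho)/2$, and Proposition~\ref{p:impl} applies. For every schedule $q$ and every $\delta\le\delta_0$ we obtain, with a new constant $C$,
\begin{equation}\label{e:general}
G\ \ge\ (1-\varepsilon)\lambda\delta\big(A(q)-\delta J(q)\big)-\frac{C\ln(2+T)}T-e_N .
\end{equation}
Let $q$ be the best placement in hindsight, and take expectations. We have $\E A(q)=G^*$ and $\E J(q)\le\lambda$. Finally put $g_0=2\lambda\delta_0$ and $\delta=\min\{G^*,g_0\}/(2\lambda)$, so that $G^*-\lambda\delta\ge G^*/2$.
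\end{proof}

\section{Optimality of the Constant}

We now prove Theorem~\ref{t:main}(b). For small $\delta$ we build independent Markov sources on which the benchmark saves about $2\lambda\delta$, while an online dispatcher saves at most $\lambda^2\delta^2$. The second bound holds even if the dispatcher knows the law of the sources and sees their states. Each source offers two gains of mean about $\delta$, separated by roughly the size of a job. The first is hidden among many false starts. The second is followed by a loss at an unpredictable time.

\subsection{The sources}

We fix a large integer $m$, then a small $\zeta>0$, a large integer $n$, and a small $\tau>0$, in this order. The requirements on them appear below. They stay fixed as $\delta\to0$. For $S\sim F$, let $\kappa$ be $\lceil n(S-\zeta)\rceil$ clipped to $\{1,\dots,n^2\}$.

The chain has a rest state $\mathcal O$, climbing states $\mathcal U_1,\dots,\mathcal U_{m-1}$, plateau states $\mathcal P_1,\dots,\mathcal P_{n^2}$, and descending states $\mathcal D_1,\dots,\mathcal D_m$. Its transitions are the following.
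\[
\begin{array}{l|ccccc}
\text{transition}&\mathcal O\to\mathcal U_1&\mathcal U_j\to\mathcal U_{j+1}&\mathcal U_j\to\mathcal D_j&\mathcal P_k\to\mathcal P_{k-1}&\mathcal D_j\to\mathcal D_{j-1}\\\hline
\text{rate}&\nu_0&1/\delta&1/(j\delta)&n&m/\delta
\end{array}
\]
Here $\mathcal D_0=\mathcal O$ and $\mathcal P_0=\mathcal D_m$. A jump to $\mathcal U_m$ means a jump to $\mathcal P_\kappa$, with a fresh copy of $\kappa$. Unreachable states are deleted. We define $\nu_0$ by
\[
\frac m{\nu_0}+\frac{\E\kappa}n=\frac1\lambda .
\]
Since $\E\kappa/n\le1/\mu+1/n$, for large $n$ we have $0<\nu_0\le2m/(1/\lambda-1/\mu)$, whatever $\zeta$ is. Let $Q$ be the generator, $P_t=e^{tQ}$, and $\pi$ the stationary law.

A climb from $\mathcal U_1$ fails at level $j<m$ with probability $1/(j(j+1))$, and it reaches the plateau with probability $1/m$. A cycle between two entries to the plateau therefore contains $m$ climbs on average. It spends a mean time $O(\delta)$ climbing and descending. So cycles occur at a rate $\lambda_\delta\le\lambda$ that tends to $\lambda$ as $\delta\to0$.

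Let $Z(\mathcal D_j)=j\delta/m$, and let $Z=0$ elsewhere. The function $d=QZ$ equals $1/m$ on the climbing states, $n\delta$ on $\mathcal P_1$, $-1$ on the descending states, and $0$ elsewhere. For small $\delta$ it lies in $[-1,1/m]$, and $\pi|d|=O(\delta)$. The mean integral of $Z$ over a descent from $\mathcal D_j$ is $(\delta/m)^2j(j+1)/2$. Summing over a cycle,
\begin{equation}\label{e:area}
\pi Z=\lambda_\delta\,\frac{\delta^2}{m^2}\Big(m\cdot\frac{m-1}2+\frac{m(m+1)}2\Big)=\lambda_\delta\delta^2 .
\end{equation}

For $\chi\in L^1(0,\infty)$ write $[\chi]=\int_0^\infty\chi(t)P_t\,dt$, so that convolutions become matrix products. Integration by parts gives $[\bar F](I-Q)=I+[\psi]$. Define
\[
\varphi=(I+[\ell])(I-Q)(\pi Z-Z).
\]
Then $\pi\varphi=0$ and, by~\eqref{e:res} and~\eqref{e:area},
\begin{equation}\label{e:flat}
[\bar F]\varphi=\pi Z-Z\le\lambda\delta^2 .
\end{equation}

The function $\varphi$ is close to $d$. Indeed $\varphi-d=(I+[\ell])(\pi Z-Z)+[\ell]QZ$, and $[\ell_2]Q=-[\ell_2']$. Let $\|\cdot\|$ be either the supremum norm or the norm of $L^1(\pi)$. The semigroup contracts both, so
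\[
\|\varphi-d\|\le\theta\|d\|+(2+2\|\ell\|_1+C_\theta)\|Z\| .
\]
As $\theta$ is arbitrary, it follows that
\begin{equation}\label{e:close}
\|\varphi-d\|_\infty\to0,\qquad \pi|\varphi-d|=o(\delta)\qquad(\delta\to0).
\end{equation}

Let $X_1,\dots,X_N$ be independent stationary copies of the chain, indexed by the real line. For small $\delta$,
\[
r_i(t)=\frac{1+1/m+\varphi(X_i(t))}{1+3/m}
\]
lies in $[0,1]$. For the rest of this section, expectations also average over the sources. The total $\sum_iq_i$ does not depend on the sources, and $\pi\varphi=0$. So every placement, online or not, satisfies
\begin{equation}\label{e:center}
\E A(q)=\frac1{(1+3/m)NT}\,\E\sum_i\int_0^Tq_i\,\varphi(X_i)\,dt .
\end{equation}

\subsection{What an online dispatcher obtains}

Suppose that a job starts at time $\sigma$ at site $i$. Its size is independent of the past and of the sources. The conditional mean of the integral of $\varphi(X_i)$ over its service is thus $([\bar F]\varphi)(X_i(\sigma))$, which is at most $\lambda\delta^2$ by~\eqref{e:flat}. On average at most $N\lambda T$ jobs start before $T$. Their expected service time after $T$ is at most
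\begin{equation}\label{e:tail}
N\sqrt T+N\lambda T\,\E(S-\sqrt T)^+=o(NT).
\end{equation}
By~\eqref{e:center}, uniformly in $N$ and in the dispatcher,
\begin{equation}\label{e:online}
\E G\le\lambda^2\delta^2+o(1)\qquad(T\to\infty).
\end{equation}

\subsection{What hindsight obtains}

An \emph{episode} is a successful climb together with the plateau that follows it. The integral of $d$ over an episode is $\delta\Xi$, where
\[
\Xi=E_0+\frac1m\sum_{j=1}^{m-1}\frac j{j+1}E_j
\]
and the $E_j$ are independent standard exponentials. Thus $\E\Xi\ge2-(1+\ln m)/m$ and $\E\Xi^2\le9$.

Attach to each episode a mark $S$, drawn from the conditional law of $S$ given its $\kappa$. The marks have law $F$. An episode that ends at time $\beta$ is \emph{good} if
\begin{itemize}
\item $S\le n$;
\item its stay in $\mathcal P_1$ lasts at least $2\tau$;
\item the interval $[\beta-S-3\tau,\ \beta-S+\tau]$ lies within the stay in $\mathcal O$ that immediately precedes the episode.
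\end{itemize}
The probability $p_b$ that an episode is not good can be made as small as we like. First take $\zeta$ so small that, with high probability, $S>\zeta$ and the preceding stay in $\mathcal O$ exceeds $2\zeta$. Next take $n$ so large that, with high probability, $S\le n$ and the length of the plateau is within $\zeta/4$ of $S-\zeta$. Then take $\tau\le\zeta/6$ with $2\tau n$ small. Finally, for small $\delta$ the climb is shorter than $\zeta/4$ with high probability. We require $p_b\le1/m^2$ and $2\tau n\le1/m$, and one more bound on $p_b$ below.

Suppose that the size of a job is within $\tau$ of the mark of a good episode, and that its nominal interval ends in $(\beta-2\tau,\beta)$. Then this interval begins in the preceding stay in $\mathcal O$ and ends in the stay in $\mathcal P_1$. The integral of $d$ over it is at least $\delta(\Xi-1/m)$. Such intervals are disjoint for different episodes of one site. We now match jobs to episodes in this way, with $\delta$ fixed and $N,T\to\infty$.

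Set aside $\lceil N/m\rceil$ \emph{reserve} sites, and call the other $N_a$ sites \emph{active}. Cut the axis of sizes into cells $I$ of length $\tau$. \emph{Select} each job with size in $I$, independently, with probability
\[
\frac{N_a\lambda_\delta}{N\lambda}\,\Prob(\text{good}\mid S\in I).
\]
For each cell $I$ and each integer $l$, consider two sets:
\begin{itemize}
\item the good episodes at active sites with mark in $I$ and $\beta\in(l\tau,(l+1)\tau]$;
\item the selected jobs with size in $I$ whose nominal interval ends in $((l-1)\tau,l\tau]$.
\end{itemize}
Only finitely many cells $I$ matter. When $n+2\tau\le l\tau\le T$, the cardinalities are binomial and Poisson respectively, with the same mean $N_a\lambda_\delta\tau\,\Prob(\text{good},S\in I)$. For these $l$, match as many pairs as possible, and give each matched job the site of its episode as its home. The other selected jobs are homeless. The expected number of unmatched selected jobs and unmatched good episodes of active sites in $[0,T]$ is $O(T\sqrt N+N)=o(NT)$. By the Cauchy--Schwarz inequality, the values of $\Xi$ on these episodes also add up to $o(NT)$ in expectation.

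An unselected job gets as its home the first reserve site whose nominal intervals have all ended, if there is one. It finds a Poisson number of unselected nominal intervals in progress. The mean of this number is at most $N\lambda\,\E[S;\text{not selected}]$. As $p_b\to0$, $\delta\to0$ and $N\to\infty$, the factor $\lambda\,\E[S;\text{not selected}]$ tends to $\rho/m$, because $F$ has a finite mean. We take $p_b$ and $\delta$ so small that it is eventually below $(1+\rho)/(2m)<1/m$. The unselected jobs without a home are then negligible.

Lemma~\ref{l:pack} gives a placement for which $q$ may be replaced by $v$ in~\eqref{e:center}, with error $o(1)$. At a reserve site, $v_i$ is independent of $X_i$ and contributes zero. At the active sites, replacing $\varphi$ by $d$ costs at most $\pi|\varphi-d|$. Also $\E[\Xi;\text{good}]\ge\E\Xi-3/m$. Altogether,
\[
\liminf_{N,T\to\infty}\E G^*\ \ge\ \frac{1-1/m}{1+3/m}\Big(2-\frac{5+\ln m}m\Big)\lambda_\delta\delta-\pi|\varphi-d| .
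\]

Fix $\varepsilon'\in(0,1)$. By~\eqref{e:close}, for large $m$ and all sufficiently small $\delta$ the right side exceeds $g:=2(1-\varepsilon')\lambda\delta$. Changing the trace of one site changes $G^*(r)$ by at most $1/N$. By the Efron--Stein inequality, $G^*(r)$ has variance at most $1/N$, so $\Prob(G^*(r)\ge g)\to1$. Since $|G|\le1$, inequality~\eqref{e:online} shows that every online dispatcher has a trace with $G^*(r)\ge g$ and
\[
G(r)\le\lambda^2\delta^2+o(1)=\frac{g^2}{4(1-\varepsilon')^2}+o(1).
\]
As $\delta$ varies, $g$ takes all sufficiently small values. Choosing $\varepsilon'$ small proves Theorem~\ref{t:main}(b).\qed

\section{Exploiting the Model}

\subsection{Finite federations}

Let $F$ be exponential and fix $N\ge2$. Let $p(t)$ be the probability that the federation is empty at time $t$. It is continuous and positive and has a positive limit, so $p_*=\inf_tp(t)>0$. Given $\xi$ with $|\xi_i-\xi_j|\le1$, send a job that finds the federation empty to site $i$ with probability
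\[
\frac1N\Big(1+\frac{p_*}{p(t)}\big(\xi_i(t)-\bar\xi(t)\big)\Big).
\]
Send every other job to a uniformly random idle site.

Consider a busy period that starts at time $0$ at site $1$. Let $K(u)$ be the mean of $q_1(u)-q_2(u)$ on the event that the busy period has not ended by time $u$. Let $\sigma$ be the first time at which $q_1=q_2$. Before $\sigma$ the difference is $1$. After $\sigma$ the two sites are exchangeable, because sizes are memoryless. Hence $K(u)=\Prob(\sigma>u)$. The time $\sigma$ is the absorption time of a finite Markov chain, so it has a density and a finite mean.

Decompose $\E q_i(t)$ according to the start of the current busy period. It equals $\lambda p_*(K*\xi_i)(t)$ plus a term that is the same for all sites. Therefore, exactly,
\begin{equation}\label{e:exact}
G=\frac{\lambda p_*}T\int_0^T\ip{K*\xi}y\,dt .
\end{equation}
Apply Proposition~\ref{p:plan} with $K$ in place of $\bar F$ and $\varepsilon=1/2$. Choose $q$ and $\delta$ as in the proof of Theorem~\ref{t:main}(a), and use $G^*\le1$. This proves the first statement of Theorem~\ref{t:finite}.

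\subsection{Fast two-state sources}

The exponent $2$ is already forced by the sources of~\cite{nsb}, even against a competitor that knows only the future weather. Let the $r_i$ be independent and stationary, each resampled uniformly from $\{0,1\}$ at rate $\nu\ge1$. A job placed online collects, in conditional mean, at most $\frac12\int\bar F(u)e^{-\nu u}du\le1/(2\nu)$ of the centered production $r_i-\frac12$. As in~\eqref{e:tail} and~\eqref{e:online}, every online dispatcher has
\[
\E G\le\frac\lambda{2\nu}+o(1)\qquad(T\to\infty).
\]

Let $K$ be either $\bar F$ or the kernel in~\eqref{e:exact}, and put
\[
R_i(t)=\int_0^\infty K(u)\big(r_i(t+u)-\tfrac12\big)du,\qquad \xi_i=\frac{1-\rho}4\operatorname{sign}R_i .
\]
Given the resampling times, $R_i(0)$ is a sum of independent signs with nonnegative weights. If $k$ resamplings fall in $[0,1]$, the first $k+1$ weights add up to at least $\frac12\int_0^1K$. The inequalities of Khintchine, Cauchy--Schwarz and Jensen give $\E|R_i|\ge c/\sqrt\nu$, where $c>0$ depends only on $K$. By the ergodic theorem, almost surely,
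\[
\frac1T\int_0^T\ip{K*\xi}y\,dt\ \longrightarrow\ \frac{1-\rho}4\Big(1-\frac1N\Big)\E|R_1| .
\]

For exponential sizes and fixed $N$, identity~\eqref{e:exact} now gives $\liminf_TG^*\ge c'/\sqrt\nu$ almost surely, with $c'>0$ independent of $\nu$. With $g=c'/(2\sqrt\nu)$ we get $\limsup_T\Gamma_{N,T}(g)\le\lambda/(2\nu)=2\lambda g^2/c'^2$. This completes the proof of Theorem~\ref{t:finite}.\qed

For general $F$ and large $N$, the same $\xi$ with $K=\bar F$ meets the conditions of Proposition~\ref{p:impl}. A perfect weather forecast alone therefore raises the saving from $O(1/\nu)$ to at least a constant times $1/\sqrt\nu$.

\subsection{Correlated sources}

Inequality~\eqref{e:general} holds for every schedule, feasible or not. Take any on/off trace with finitely many switches in $[0,T]$, and choose $q=r$. Then $A(q)$ is the time average $V$ of $\bar r(1-\bar r)$, and $J=J(q)$ is the number of sunny periods per site and per unit of time. If $0<V\le2\delta_0J$, the choice $\delta=V/(2J)$ gives
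\[
G\ \ge\ (1-\varepsilon)\frac{\lambda V^2}{4J}-\frac{C\ln(2+T)}T-e_N .
\]
Both $V$ and $J$ can be read off the trace.

For comparison, take the slowly modulated sources of~\cite{nsb}, with the same total switching rate $\nu=\nu_S+\nu_C$ in good and bad weather. Let $s$ be the sunny fraction and $\eta$ the correlation coefficient. In the limit of many sites and slow modulation, $V=s(1-s)(1-\eta)$ and $J=\nu V$. For $\nu\ge1/(2\delta_0)$ the main term above becomes
\[
(1-\varepsilon)\,\frac{\lambda s(1-s)(1-\eta)}{4\nu}.
\]
For $\eta=0$, in the load-limited regime, the formula of~\cite{nsb} gives a saving of $\lambda(1-s)/(\nu+\mu)$. A fraction $(1-\varepsilon)s/4$ of this value is thus guaranteed, asymptotically, on every trace with the same $V$ and $J$.

\subsection{Choosing the greenest site can lose}

The nonnegativity in Theorem~\ref{t:finite} fails for the rule that picks the idle site with the largest production. Let $N=2$ and let sizes be exponential. Under this rule, $D=\E(q_1-q_2)$ satisfies
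\[
D'=-(\mu+2\lambda)D+2\lambda p(t)\operatorname{sign}(r_1-r_2).
\]
Take $r_2=1/2$. Take $r_1=0$ on the intervals $[k,k+\alpha]$, $k\in\mathbb N$, and $r_1=1/2+\alpha^2$ elsewhere. For small $\alpha$ we have $D(t)\ge c>0$ for all $t\ge1$, with $c$ independent of $\alpha$. The long-run saving is at most $(\alpha^2-c\alpha/2)/4$, which is negative for small $\alpha$.

\section{Conclusions}

A large federation does not need a weather model in order to save energy. For Poisson arrivals at a load below one, and sizes with a density and a finite mean, a small saving $g$ in hindsight guarantees about $g^2/4$ online in the long run, and no larger constant is possible. This is a worst-case guarantee. It is small in absolute terms, and a dispatcher tuned to slow, predictable weather will save much more.

Several questions remain. We have not determined the exact guarantee when $g$ is not small, or the rate at which $e_N$ vanishes. Against a benchmark that knows the weather but not the jobs, we have shown that the exponent is $2$, but the constant may exceed $1/4$. Finally, our inversion of $\bar F$ fails for deterministic sizes, and we do not know whether the square law holds for them.

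\end{document}
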